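# Count the Objectives, Not the Experts: Multi-Objective Imitation from Anonymous Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation in a Multi-Objective Markov Decision Process (MOMDP) from a crowd of anonymous Pareto-optimal experts, each contributing a session of only $m$ trajectories. We show that the required session length is set by the number $d$ of objectives. For two objectives with arbitrary dynamics, and for any number of objectives with deterministic transitions, $m=d$ is necessary and sufficient for learning policies arbitrarily close to the Pareto front. This holds for every horizon and every population, including infinitely many stochastic experts who never return. With $n$ sessions, the optimal error scales as $m^{-1}n^{-1/d}$. The proof rests on a Helly-type inequality: a policy is nearly Pareto-optimal whenever $d$ of its rollouts are usually optimal for a common preference. For two objectives and experts at vertices of the front, pairs of trajectories also recover the distribution of the experts' returns, although no reward is observed. Finally, in every MOMDP of horizon $H$, sessions of $2(d-1)H+1$ trajectories identify the whole population if the experts share a tie-breaking rule.

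## 1 Introduction

Large demonstration datasets are produced by crowds. Each driver, teleoperator or annotator balances the objectives of the task in their own way, contributes a few examples, and leaves. The learner may know which examples were recorded together, but it rarely has enough data to model any one contributor.

Sheebaelhamd, Viano, Cevher and Vernade [1] model such heterogeneity by experts on the Pareto front of an MOMDP. They show that cloning the pooled data can give a dominated policy. Their remedy, MA-BC, uses expert identities and needs order $K/\varepsilon$ samples from every expert, where $K$ counts the states at which experts disagree. For hidden identities, they assume that all experts take different actions at each such state, and their bound depends on a minimum probability $p_{\rm link}$ of linking two states. They leave open arbitrary experts, the necessity of $p_{\rm link}$, and lower bounds.

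One could instead treat the crowd as a generic mixture. But identifying $L$ arbitrary components requires $2L-1$ draws known to come from the same component [2], which is hopeless for a crowd. We therefore ask:

> *How many demonstrations must come from the same anonymous expert for a Pareto-optimal policy to be learnable?*

For two objectives, or for deterministic transitions, the answer is exactly the number of objectives. It does not depend on the accuracy, the horizon, the state space or the number of experts.

**Contributions and outline.** Section 2 proves the structural result behind this answer (Theorem 2.1). Section 3 shows that fitting a mixture of policies to whole sessions gives nearly Pareto-optimal components and, for two objectives, recovers the demonstrated front (Theorem 3.1). It also proves matching lower bounds for the first guarantee (Theorem 3.2). Section 4 removes the dependence on the number of experts (Theorem 4.1) and treats all remaining MOMDPs, with a weaker guarantee (Theorem 4.2). Appendix A discusses earlier work, and Appendix B contains the proofs. All guarantees concern sample size, and we make no claim about running time.

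## 2 Preliminaries

### 2.1 Multi-Objective Markov Decision Processes

**Setup.** An MOMDP has finite state and action spaces $\mathcal X,\mathcal A$, horizon $H$, initial distribution $\nu_0$, transitions $P_h$, and rewards $r_h(x,a)\in\mathbb R_{\ge0}^d$, with $d\ge2$. Along any feasible path, from any step and state, each reward coordinate sums to at most $1$. Policies may be randomized and history dependent. A policy $\pi$ induces a law $\mathbb P^\pi$ on trajectories $\tau=(x_1,a_1,\dots,x_H,a_H)$ and an expected return $J(\pi)\in[0,1]^d$.

For a weight $w$ in the probability simplex $\Delta_d$, let $V_h^w,Q_h^w$ be the optimal value functions for the reward $\langle w,r\rangle$. Both are convex in $w$. Put
$$g_h^w(x,a)=V_h^w(x)-Q_h^w(x,a),\qquad G^w(\tau)=\sum_{h=1}^H g_h^w(x_h,a_h).$$
By telescoping, $\mathrm{Reg}_w(\pi):=\max_{\pi'}\langle w,J(\pi')-J(\pi)\rangle=\mathbb E^\pi G^w(\tau)$.

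**Solution concept.** The *Pareto gap* of a policy is
$$\mathrm{Gap}(\pi)=\max_{\pi'}\min_{i\le d}\big(J_i(\pi')-J_i(\pi)\big)=\min_{w\in\Delta_d}\mathrm{Reg}_w(\pi).$$
The equality is the minimax theorem on the convex set of returns. In particular, every Pareto-optimal policy is optimal for some weight. A fixed policy with $\mathrm{Gap}(\pi)<\varepsilon$ is an $\varepsilon$-PF-policy in the sense of [1]. We bound the gaps of the individual policies that the learner returns.

**Structural properties.** Each trajectory restricts the preferences that could have produced it.

**Definition 2.1 (Conflict).** Let $W_\eta(\tau)=\{w\in\Delta_d:G^w(\tau)\le\eta\}$. Trajectories $\tau_1,\dots,\tau_m$ are in *$\eta$-conflict* if $\bigcap_jW_\eta(\tau_j)=\emptyset$. Let $\mathrm{cf}_\eta(\pi)$ be the probability that $m$ independent rollouts of $\pi$ are in $\eta$-conflict.

A Pareto-optimal policy never conflicts with itself. We prove a quantitative converse under the following condition.

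**Assumption 1.** Either $d=2$, or the transitions are deterministic. The initial distribution is arbitrary in both cases.

The second case includes generating a response to a random prompt.

**Theorem 2.1 (Helly inequality).** *Under Assumption 1, let $m\ge d$ and $\eta\in[0,1]$. For any policy $\pi$, with $\varepsilon=(\mathrm{Gap}(\pi)-4H\sqrt\eta)_+$,*
$$\mathrm{cf}_\eta(\pi)\ \ge\ \big(1-(1-\varepsilon)^{\lfloor m/d\rfloor}\big)^d .$$
*In particular, $\mathrm{Gap}(\pi)\le\mathrm{cf}_0(\pi)^{1/d}$. If $\mathrm{cf}_\eta(\pi)\le1/2$, then, with $C_d=4d\log(2d)$,*
$$\mathrm{Gap}(\pi)\le\frac{C_d}{m}\,\mathrm{cf}_\eta(\pi)^{1/d}+4H\sqrt\eta.\tag{1}$$

With deterministic transitions the sets $W_\eta(\tau)$ are convex, and the fractional Helly theorem [3, 4] applies directly. With stochastic transitions they need not even be connected. Suppose that stopping pays $(\frac13,\frac13)$, while continuing leads with equal probability to a dead end or to a choice between $(1,0)$ and $(0,1)$. The trajectory that reaches the dead end is optimal exactly when $w_1\in[0,\frac13]\cup[\frac23,1]$.

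The main step for $d=2$ is to show that such holes can be filled at no cost:
$$\mathrm{Reg}_w(\pi)\le\mathbb P^\pi\big(w\notin\operatorname{conv}W_0(\tau)\big).$$
Assumption 1 cannot be dropped from Theorem 2.1. Appendix B.6 gives a three-objective counterexample for every $m$.

### 2.2 Imitation from Anonymous Experts

A *population* is a probability distribution $\Lambda$ over policies. The unknown population $\Lambda_\star$ is supported on Pareto-optimal policies, called experts. A *session* consists of $m$ independent trajectories of one hidden expert drawn from $\Lambda_\star$. We write
$$\mathbb S_\Lambda=\mathbb E_{\pi\sim\Lambda}(\mathbb P^\pi)^{\otimes m}$$
for the law of a session. The learner receives $n$ independent sessions. It sees no rewards or identities, does not know the dynamics, and cannot interact with the environment. Sessions play the role of the links in [1, Appendix D].

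The lower bound of [1] ties each output policy to a particular expert, which forces every expert's dataset to grow as $1/\varepsilon$. We do not impose that requirement. We keep $m$ fixed and let only $n$ grow.

## 3 Session Behavioral Cloning (S-BC)

S-BC fits a mixture of policies, as in apprenticeship learning with multiple intentions [5], with the latent index shared across a session. For a session $s$, let $\pi(s)$ be the product of the probabilities that $\pi$ assigns to its actions.

> **Algorithm 1: S-BC**
>
> **Input:** sessions $s_1,\dots,s_n$, a finite policy class $\Pi$, and an integer $L$.
> 1. Maximize $\sum_{i=1}^n\log\sum_{\ell=1}^L\alpha_\ell\,\pi_\ell(s_i)$ over $\alpha\in\Delta_L$ and $\pi_1,\dots,\pi_L\in\Pi$.
> 2. **Output** the population $\widehat\Lambda$ that gives weight $\alpha_\ell$ to $\pi_\ell$.

**Why it works.** Real sessions contain no conflicts, so a mixture that fits them rarely generates one. Its conflict probability is the average of those of its components. Theorem 2.1 then applies to each component separately, whether or not that component resembles any expert.

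**Theorem 3.1.** *Suppose Assumption 1 holds, $m\ge d$, and $\Lambda_\star$ is supported on at most $L$ policies of $\Pi$. Let $\delta\in(0,1)$,*
$$\beta=L\log\big(|\Pi|(Ln^2+1)\big)+\log(e/\delta),$$
*and $n\ge4\beta/\delta$. With probability at least $1-\delta$, both statements below hold.*

*(a) Output policies of total weight at least $1-\delta$ satisfy*
$$\mathrm{Gap}(\widehat\pi)\le\frac{C_d}{m}\Big(\frac{2\beta}{\delta n}\Big)^{1/d}.$$

*(b) Suppose $d=2$ and every expert is at a vertex of the front, meaning that its return is the only optimal return vector for some weight. Then $\pi\sim\Lambda_\star$ and $\widehat\pi\sim\widehat\Lambda$ can be coupled so that*
$$\mathbb E\|J(\pi)-J(\widehat\pi)\|_\infty\le35\,(\beta/n)^{1/4}.$$

The bounds involve no separation, concentrability or link probability, and the horizon enters only through $|\Pi|$. Part (b) says that S-BC reproduces the demonstrated trade-offs in the right proportions.

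**Corollary 3.1.** *For two objectives and $L$ deterministic Markov experts, $\widetilde O(LH|\mathcal X|/\varepsilon^2)$ anonymous pairs of trajectories suffice to return a policy of gap at most $\varepsilon$ with probability $0.9$.*

To see this, take $\log|\Pi|=H|\mathcal X|\log|\mathcal A|$ and $\delta=0.05$, and draw one policy from $\widehat\Lambda$.

**Are $d$ trajectories necessary?** They are, and the rate in part (a) cannot be improved either.

**Theorem 3.2.** *The following hold with $H=1$ and deterministic experts, even for randomized learners that know the list of possible instances.*

*(a) For each $d\ge2$ there is $c_d>0$ with the following property. For all $m,n\ge1$ there are two instances such that every learner, on one of them, returns with probability at least $1/4$ a policy satisfying*
$$\mathrm{Gap}(\widehat\pi)\ge\begin{cases}c_d,&m<d,\\ c_d\,m^{-1}n^{-1/d},&m\ge d.\end{cases}$$

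*(b) Let $d=2$, let $S\ge100$ be even, and let $n\ge S$. There are $2^S$ instances, each with $S+1$ states, two actions and two experts, such that every learner, on one of them, returns with probability at least $1/2$ a policy satisfying*
$$\mathrm{Gap}(\widehat\pi)\ge\frac1{600\,m}\sqrt{S/n}.$$

**On the price of anonymity.** These theorems answer the questions of [1] about latent experts in the session model, under Assumption 1. Arbitrary experts can be handled without a link probability, but the $1/n$ rate of labeled data is lost. For two objectives and $N=nm$ trajectories in total, the error is of order $\sqrt{\beta/(Nm)}$. It reaches the labeled order $\beta/N$ when sessions have length about $1/\varepsilon$.

## 4 Arbitrary Populations and Arbitrary Dynamics

### 4.1 Removing the number of experts

In a crowd, $L$ may exceed $n$. We therefore model the environment and leave the experts unrestricted. Let $\mathcal M$ be a finite class of MOMDPs on the same spaces. Write $\ell_M$ for the product of the probabilities that $M$ assigns to all observed initial states and transitions. Write $\mathrm{cf}^M_\eta$ for the conflict probability when both rollouts and conflicts are computed in $M$.

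> **Algorithm 2: Conflict minimization**
>
> **Input:** the sessions, the class $\mathcal M$, and parameters $\eta,\delta$.
> 1. Let $\mathcal V$ contain every $M\in\mathcal M$ in which no session is in $\eta$-conflict and for which $\ell_M\ge(\delta/|\mathcal M|)\max_{M'}\ell_{M'}$.
> 2. **Output** a population $\widehat\Lambda$ minimizing $\max_{M\in\mathcal V}\mathbb E_{\pi\sim\Lambda}\mathrm{cf}^M_\eta(\pi)$ over $\Lambda$, or any population if $\mathcal V=\emptyset$.

A finitely supported minimizer exists by compactness and Carathéodory's theorem. Call two MOMDPs *$\rho$-close* if their rewards differ by at most $\rho$ in every entry, and their initial and transition distributions differ by at most $\rho$ in total variation.

**Theorem 4.1.** *Suppose the true MOMDP is $\rho$-close to some $M^\circ\in\mathcal M$ satisfying Assumption 1. Let $m\ge d$, $\eta=4H^2\rho\le1$, $\beta=2\log(|\mathcal M|/\delta)$ and $n\ge2\beta/\delta$. For every population of experts, with probability at least $1-2\delta-nmH\rho$, output policies of total weight at least $1-\delta$ satisfy*
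$$\mathrm{Gap}(\widehat\pi)\le\frac{C_d}{m}\Big(\frac{\beta}{\delta n}\Big)^{1/d}+12H^2\sqrt\rho .$$

Take $\rho=0$ and constant $\delta$. For fixed $d$, the bound matches Theorem 3.2(a) in both $m$ and $n$. For $d=2$, Theorem 3.2(b) shows that
$$\frac1m\sqrt{\frac{\log|\mathcal M|}{n}}$$
is the optimal worst-case rate up to a universal constant.

In the tabular case no prior knowledge is needed. Put a grid of mesh $\rho/|\mathcal X|$ on all parameters, keep one MOMDP satisfying Assumption 1 from each cell that contains one, and take $\rho=\delta/(nmH)^4$. Then $\beta=\widetilde O(H|\mathcal X|^2|\mathcal A|)$ for two objectives. If the transitions are deterministic, covering only such models gives $\beta=\widetilde O(dH|\mathcal X||\mathcal A|)$.

### 4.2 Removing Assumption 1

Without Assumption 1, absence of conflict no longer certifies a policy. The frequencies of sessions carry more information, and a bounded session length still suffices. Fix an order on the actions, and let $\pi^w$ always take the first action maximizing $Q_h^w$. An expert that is the unique optimal policy for its weight has this form.

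**Theorem 4.2.** *For every MOMDP $M$ there is $C_M<\infty$ with the following property. Suppose every expert has the form $\pi^w$ and $m\ge2(d-1)H+1$. For any population $\Lambda$, the policies $\pi\sim\Lambda_\star$ and $\pi'\sim\Lambda$ can be coupled so that*
$$\mathbb E\,\mathrm{TV}(\mathbb P^\pi,\mathbb P^{\pi'})\le C_M\,\mathrm{TV}(\mathbb S_{\Lambda_\star},\mathbb S_\Lambda).$$
*In particular, with $\Pi,L,\beta$ as in Theorem 3.1, S-BC satisfies $\mathbb E_{\widehat\pi\sim\widehat\Lambda}\mathrm{Gap}(\widehat\pi)\le C_M\sqrt{2\beta/n}$ with probability at least $1-\delta$.*

The session length is again independent of the state space, the accuracy and the number of experts. Unlike the earlier constants, $C_M$ depends on the instance.

## 5 Conclusions

Learning Pareto-optimal behavior does not require learning any individual expert. Under Assumption 1, it requires exactly $d$ trajectories per anonymous expert, and the optimal error scales as $m^{-1}n^{-1/d}$.

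We have not determined the threshold for three or more objectives with stochastic transitions. Under common tie-breaking it lies between $d$ and $2(d-1)H+1$. Arbitrary tie-breaking and instance-independent rates remain open in that case. We also do not know whether the exponent in Theorem 3.1(b) is optimal.

## References

1. Z. Sheebaelhamd, L. Viano, V. Cevher, C. Vernade. Split the differences, pool the rest: Provably efficient multi-objective imitation. arXiv:2605.12000, 2026.
2. R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.
3. G. Kalai. Intersection patterns of convex sets. *Israel Journal of Mathematics*, 1984.
4. J. Eckhoff. An upper-bound theorem for families of convex sets. *Geometriae Dedicata*, 1985.
5. M. Babeş-Vroman, V. Marivate, K. Subramanian, M. Littman. Apprenticeship learning about multiple intentions. *ICML*, 2011.
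6. N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
7. D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
8. N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
9. C. Kausik, K. Tan, A. Tewari. Learning mixtures of Markov chains and MDPs. *ICML*, 2023.
10. A. Ritchie, R. Vandermeulen, C. Scott. Consistent estimation of identifiable nonparametric mixture models from grouped observations. arXiv:2006.07459, 2020.
11. R. Vandermeulen, R. Saitenmacher. Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164, 2022.
12. L. Ge, D. Halpern, G. Kehne, Y. Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.
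13. J. Apesteguia, M. Ballester, J. Lu. Single-crossing random utility models. *Econometrica*, 2017.
14. S. Spear, S. Srivastava. On repeated moral hazard with discounting. *Review of Economic Studies*, 1987.
15. W. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.
16. M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.
17. G. Wegner. $d$-collapsing and nerves of families of convex sets. *Archiv der Mathematik*, 1975.

## Appendix A: Related Work

**Imitation learning.** The closest work is [1]. For one expert, tabular minimax rates appear in [6] and horizon-free likelihood guarantees in [7]. Joshi et al. [8] model rewards in place of demonstrators in contextual bandits, as Section 4.1 does for a population in an MOMDP. They also bound the loss against an optimal demonstrator by a squared Hellinger distance, which is how we bound conflicts. Mixtures of experts have long been fitted by maximum likelihood [5]. The clustering guarantees of [9] use mixing and separation assumptions.

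**Mixtures with grouped samples.** Groups shorter than $2L-1$ suffice when the components are jointly irreducible or suitably linearly independent [2, 10, 11]. Theorems 3.1 and 4.1 assume neither, and their populations need not be identifiable. Theorem 4.2 derives an independence property from optimality. It then uses squares of polynomials, a standard device in moment problems; compare [2].

**Heterogeneous preferences.** Ge et al. [12] identify a distribution of linear preferences from two comparisons per voter. Their learner knows the features and can query every direction. Here the rewards are unknown and the data are passive, and Theorem 3.2 shows that $d$ demonstrations can be necessary. Static one-dimensional heterogeneity with a known ordering is studied in [13].

**Tools.** We use the fractional Helly theorem [3, 4], Wegner's theorem on nerves [17], standard likelihood-ratio arguments [15], and likelihood version spaces as in [16]. The process in Appendix B.2 adapts the promised-utility method of dynamic contracting [14].

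## Appendix B: Omitted Proofs

### B.1 Proof of Theorem 2.1

**Lemma B.1.** *Under Assumption 1, for every $\pi$, every $w\in\Delta_d$ and every $\eta\in[0,1]$,*
$$\mathrm{Reg}_w(\pi)\le\mathbb P^\pi\big(w\notin\operatorname{conv}W_\eta(\tau)\big)+4H\sqrt\eta .$$

*Proof.* With deterministic transitions, $G^w(\tau)=V_1^w(x_1)-\langle w,\sum_hr_h\rangle$. This is convex in $w$ and at most $1$. Hence $W_\eta(\tau)$ is convex and $\mathrm{Reg}_w(\pi)\le\eta+\mathbb P^\pi(w\notin W_\eta(\tau))$, which suffices.

Now let $d=2$. Identify $(t,1-t)$ with $t\in[0,1]$, and call the given weight $s$. We regard $V_h(x)$, $Q_h(x,a)$ and $g_h(x,a)$ as functions of the weight. For $t\in(s,1]$ define
$$A_t[F]=\frac{(1-s)F(t)-(1-t)F(s)}{t-s},$$
the value at $1$ of the secant of $F$ through $s$ and $t$. It is linear in $F$ and equals $F(1)$ for affine $F$. For convex $F$, it is nondecreasing in $t$ and at most $F(1)$.

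**Step 1: a one-sided bound.** Condition on the history through $(x_h,a_h)$. Let $U_i$ be the conditional expectation of $\sum_{k\ge h}r_{k,i}$ under $\pi$. Let $E_h(t)$ be the event that no $u\in[t,1]$ satisfies $g_k^u(x_k,a_k)\le\eta$ for all $k\ge h$. We claim that, for all $t\in(s,1]$,
$$A_t[V_h(x_h)]\le U_1+\mathbb P^\pi(E_h(t)\mid\text{history})+\frac{(H-h+1)\eta}{t-s}.\tag{2}$$

We use backward induction on $h$. If no $u\in[t,1]$ has $g_h^u(x_h,a_h)\le\eta$, the probability equals $1$ and the left side is at most $1$.

Otherwise, let $t'$ be the smallest such $u$. Since $g_h^s\ge0$, we have $A_{t'}[g_h(x_h,a_h)]\le\eta/(t-s)$. Therefore
$$A_t[V_h(x_h)]\le A_{t'}[V_h(x_h)]\le r_{h,1}(x_h,a_h)+\mathbb E\,A_{t'}[V_{h+1}(x_{h+1})]+\frac\eta{t-s}.$$
For $h=H$ this proves (2), because $V_{H+1}=0$. For $h<H$, apply the induction hypothesis at $t'$ and average over $(x_{h+1},a_{h+1})$. Every weight in $[t,t')$ fails at step $h$, so $E_{h+1}(t')\subseteq E_h(t)$. This proves (2).

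**Step 2: the first mistake.** Fix $\theta>0$. Let $T$ be the first step, if any, with $g_T^s(x_T,a_T)>\eta+2\theta$. Earlier steps contribute at most $H(\eta+2\theta)$ to $G^s(\tau)$.

Suppose $T$ exists and condition on the history through $(x_T,a_T)$. Let $p$ be the conditional probability that $s\notin\operatorname{conv}W_\eta(\tau)$. Value functions are $1$-Lipschitz in the weight, so $g_T$ is $2$-Lipschitz. Hence $W_\eta(\tau)$ misses $[s-\theta,s+\theta]$.

Let $(v_1,v_2)$ be the return from $(T,x_T)$ of a policy optimal for $s$. The line $t\mapsto tv_1+(1-t)v_2$ supports $V_T(x_T)$ at $s$, so $v_1\le A_t[V_T(x_T)]$ for every $t>s$. If $s+\theta\le1$, the event $E_T(s+\theta)$ forces $W_\eta(\tau)\subseteq[0,s)$. Thus (2) gives
$$v_1-U_1\le p+H\eta/\theta .$$
If $s+\theta>1$, then $p=1$ and the bound is trivial. Exchanging the objectives gives the same bound for $v_2-U_2$.

The conditional expected sum of the gaps from step $T$ onward equals $s(v_1-U_1)+(1-s)(v_2-U_2)$. Averaging over histories,
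$$\mathrm{Reg}_s(\pi)\le\mathbb P^\pi\big(s\notin\operatorname{conv}W_\eta(\tau)\big)+H(\eta+2\theta+\eta/\theta).$$
Take $\theta=\sqrt\eta$, or let $\theta\to0$ if $\eta=0$. ∎

The fractional Helly theorem [3, 4] states the following. If a fraction $\alpha$ of the $d$-element subfamilies of $N\ge d$ convex sets in $\mathbb R^{d-1}$ have a common point, then some point belongs to at least $(1-(1-\alpha)^{1/d})N$ of the sets.

Let $K$ be a random convex subset of $\Delta_d$ taking finitely many values, and let $K_1,\dots,K_d$ be independent copies. Apply the theorem to families whose empirical distributions converge to the law of $K$. There are only finitely many membership patterns, so some $w\in\Delta_d$ satisfies
$$\mathbb P(w\notin K)\le\mathbb P(K_1\cap\dots\cap K_d=\emptyset)^{1/d}.\tag{3}$$

*Proof of Theorem 2.1.* Take $d$ disjoint blocks of $b=\lfloor m/d\rfloor$ rollouts. Let $K_j$ be the intersection of the sets $\operatorname{conv}W_\eta(\tau)$ over block $j$. If $\bigcap_jK_j=\emptyset$, the rollouts are in $\eta$-conflict.

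Put $y=\mathrm{cf}_\eta(\pi)^{1/d}$. By (3), some $w$ has $\mathbb P(w\in K_1)\ge1-y$. By Lemma B.1 and $\mathrm{Reg}_w\ge\mathrm{Gap}$, every $w$ has $\mathbb P(w\in K_1)\le(1-\varepsilon)^b$. This proves the first inequality.

If $\mathrm{cf}_\eta(\pi)\le1/2$, then $y\le2^{-1/d}\le1-1/(2d)$. Convexity of $-\log(1-y)$ gives
$$b\varepsilon\le-\log(1-y)\le2y\log(2d).$$
Since $b\ge m/(2d)$, inequality (1) follows. ∎

### B.2 Proof of Theorem 3.1

Write $\mathbb S_\star=\mathbb S_{\Lambda_\star}$ and $\widehat{\mathbb S}=\mathbb S_{\widehat\Lambda}$, and let
$$\theta^2=\sum_s\Big(\sqrt{\widehat{\mathbb S}(s)}-\sqrt{\mathbb S_\star(s)}\Big)^2.$$
Then $\mathrm{TV}(\widehat{\mathbb S},\mathbb S_\star)\le\theta$. Moreover, every $\mathbb S_\star$-null event has $\widehat{\mathbb S}$-probability at most $\theta^2$.

**Lemma B.2.** *With probability at least $1-\delta$, we have $\theta^2\le2\beta/n$. This does not require Assumption 1.*

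*Proof.* The environment contributes the same likelihood factor to every mixture, so S-BC is a maximum likelihood estimator. Consider unnormalized mixtures of $L$ policies whose weights are multiples of $1/(Ln^2)$ in $[0,1]$. There are at most $R=(|\Pi|(Ln^2+1))^L$ of them.

For such a mixture with session measure $\mathbb S$, put $a(\mathbb S)=\sum_s\sqrt{\mathbb S(s)\mathbb S_\star(s)}$. Apply Markov's inequality to the square root of the likelihood ratio. The mixture is at least as likely as the truth with probability at most $a(\mathbb S)^n\le e^{-n(1-a(\mathbb S))}$. So, with probability $1-\delta$, every such mixture that is at least as likely as the truth has $a(\mathbb S)\ge1-\log(R/\delta)/n$.

This applies to $\widehat\Lambda$ with its weights rounded up. Rounding adds mass at most $n^{-2}$, so by Cauchy–Schwarz it increases $a$ by at most $1/n$. Hence $\theta^2=2(1-a(\widehat{\mathbb S}))\le2\beta/n$. ∎

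*Proof of part (a).* Conflict is $\mathbb S_\star$-null, so $\mathbb E_{\widehat\Lambda}\mathrm{cf}_0\le\theta^2$. By Markov's inequality, policies of total weight at least $1-\delta$ have $\mathrm{cf}_0\le2\beta/(\delta n)\le1/2$. Apply (1). ∎

*Proof of part (b).* We prove the bound $29\sqrt\theta$, which is at most $35(\beta/n)^{1/4}$. We may assume $0<\theta\le1$; the case $\theta=0$ follows by taking a limit.

Let $b_h=r_{h,1}-r_{h,2}$ and $B(\pi)=J_1(\pi)-J_2(\pi)$. Add a step $0$ with one state, one action, zero reward and transition $\nu_0$. Define $V_h^t,Q_h^t$ for all real $t$ using the reward $tr_{h,1}+(1-t)r_{h,2}$. They are convex and piecewise linear in $t$, and their subdifferentials satisfy
$$\partial Q_h^t(x,a)=b_h(x,a)+\sum_{x'}P_h(x'|x,a)\,\partial V_{h+1}^t(x').\tag{4}$$
The union of $\partial Q_h^t(x,a)$ over $t$ is the interval $I_h(x,a)\subseteq[-1,1]$ of values of $\mathbb E\sum_{k\ge h}b_k$ achievable from $(x,a)$.

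**Step 1: a process of promises.** Fix $c\in[-1,1]$ and set $c_0=c$. Along a trajectory, proceed as follows, making all choices by a fixed rule.

- If $c_h\in I_h(x_h,a_h)$, choose $t_h$ with $c_h\in\partial Q_h^{t_h}(x_h,a_h)$. By (4), choose $c(x')\in\partial V_{h+1}^{t_h}(x')$ with $c_h=b_h+\sum_{x'}P_h(x'|x_h,a_h)c(x')$. Set $c_{h+1}=c(x_{h+1})$.
- Otherwise stop and set $T=h$. Call the trajectory *high* if $I_h(x_h,a_h)$ lies above $c_h$, and *low* if it lies below.

If the process never stops, set $T=H+1$; then $c_T=0$. Let $Y=\sum_{h\ge T}b_h-c_T$, so that $|Y|\le2$. Under any policy, $\sum_{k<h}b_k+c_h$ is a martingale up to time $T$. Hence $\mathbb E^\pi Y=B(\pi)-c$.

Put $y^+(\pi)=\mathbb E^\pi[Y\mathbf 1_{\rm high}]$ and $y^-(\pi)=-\mathbb E^\pi[Y\mathbf 1_{\rm low}]$. Both are nonnegative by the definition of $I_h$, and their difference is $B(\pi)-c$. Therefore
$$(B(\pi)-c)_+=y^+(\pi)-\min\{y^+(\pi),y^-(\pi)\}.\tag{5}$$

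**Step 2: no expert produces both kinds of trajectory.** Let the expert's return be the only optimal one for $t_\star$. Then $\partial V_0^{t_\star}$ is a singleton.

Suppose $\partial V_h^{t_\star}(x_h)=\{e_h\}$. We have $Q_h(x_h,a_h)\le V_h(x_h)$ with equality at $t_\star$, so $\partial Q_h^{t_\star}(x_h,a_h)=\{e_h\}$. By (4), every possible successor has a singleton subdifferential $\{e(x')\}$.

Subdifferentials are monotone. So the differences $e(x')-c(x')$ are all nonnegative if $t_h\le t_\star$, and all nonpositive if $t_h\ge t_\star$. Their mean is $e_h-c_h$. In either case, $e_h\ge c_h$ implies $e_{h+1}\ge c_{h+1}$.

Since $e_h\in I_h(x_h,a_h)$, an expert with $e_0\ge c$ never produces a low trajectory. Symmetrically, an expert with $e_0\le c$ never produces a high one.

**Step 3: comparing the laws of $B$.** By Step 2, the minimum in (5) vanishes for experts. Also, the event that a session's first trajectory is high and its second is low is $\mathbb S_\star$-null. Thus
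$$\mathbb E_{\widehat\Lambda}\min\{y^+,y^-\}\le2\,\mathbb E_{\pi\sim\widehat\Lambda}\sqrt{\mathbb P^\pi({\rm high})\,\mathbb P^\pi({\rm low})}\le2\theta .$$
The two population means of $y^+$ differ by at most $4\theta$, by the total variation bound. So the means of $(B-c)_+$ differ by at most $6\theta$ for every $c\in[-1,1]$.

Let $f$ be the difference between the two distribution functions of $B$. It follows that $|\int_If|\le12\theta$ for every interval $I\subseteq[-1,1]$. Split $[-1,1]$ into $k=\lceil\theta^{-1/2}\rceil$ equal intervals. On each, $\int_I|f|\le|\int_If|+|I|\operatorname{osc}_If$, and the oscillations sum to at most $2$. The quantile coupling therefore satisfies
$$\mathbb E|B(\pi)-B(\widehat\pi)|=\int|f|\le12\theta k+4/k\le28\sqrt\theta .$$

**Step 4: recovering both returns.** Let $\varphi(u)=\max_{\pi'}\min\{J_1(\pi')-u,\,J_2(\pi')\}$. Every policy satisfies
$$J_2=\varphi(B)-\mathrm{Gap},\qquad J_1=B+\varphi(B)-\mathrm{Gap}.$$
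Both $\varphi(u)$ and $u+\varphi(u)$ are $1$-Lipschitz, and experts have gap zero. Hence
$$\|J(\pi)-J(\widehat\pi)\|_\infty\le|B(\pi)-B(\widehat\pi)|+\mathrm{Gap}(\widehat\pi).$$
By Theorem 2.1, $\mathbb E_{\widehat\Lambda}\mathrm{Gap}\le\mathbb E_{\widehat\Lambda}\sqrt{\mathrm{cf}_0}\le\theta$. The total is at most $29\sqrt\theta$. ∎

### B.3 Proof of Theorem 3.2

In both constructions, the initial state is uniform on a set of *special* states with probability $p$. Otherwise it is a null state, where all rewards vanish and all experts take the same action.

**Part (a), Step 1: geometry.** Identify subsets of $[d]$ with binary vectors. For each subset $z$ of odd size, let $u_z\in\Delta_d$ be uniform on $z$. Define
$$C_{j,b}=\operatorname{conv}\{u_z:|z|\text{ odd},\ z_j=b\},\qquad j\in[d],\ b\in\{0,1\}.$$
The polytopes $C_{j,0}$ and $C_{j,1}$ are nonempty and disjoint. We claim that $\bigcap_jC_{j,y_j}\ne\emptyset$ exactly when $|y|$ is odd.

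For odd $|y|$, the intersection contains $u_y$. Conversely, suppose it contains $u$. Then $u$ vanishes outside $y$, so $y\ne\emptyset$. For $j\in y$, coordinate $j$ is a largest coordinate at every point of $C_{j,1}$. Hence $u$ is uniform on $y$.

Fix $j\in y$ and write $u$ as a convex combination, with positive coefficients, of points $u_z$ with $j\in z$. Each such $z$ lies inside $y$, since $u$ vanishes elsewhere. Each also contains $y$, since $u_i=u_j$ for all $i\in y$. Thus $y=z$ has odd size.

Now apply $u\mapsto(u+\mathbf 1/d)/2$ to all the polytopes. This preserves their intersections and makes all their points strictly positive.

**Step 2: rewards.** The special states are $1,\dots,d$. A reward vector is the same as an affine payoff function on $\Delta_d$.

At state $j$, choose an affine $f$ with $f\ge1$ on $C_{j,1}$ and $f\le-1$ on $C_{j,0}$. Give actions $1$ and $0$ the payoffs $f_1=f$ and $f_0=-f$. Describe each $C_{j,b}$ by finitely many affine inequalities $\psi\le0$, scaled so that $|\psi|\le1$ on $\Delta_d$. For each inequality, add an auxiliary action with payoff $f_b+\psi$.

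On $C_{j,b}$, action $b$ pays at least $1$ and weakly beats its own auxiliary actions, while the remaining actions pay at most $0$. Outside $C_{j,b}$, one of its auxiliary actions beats it. So $b$ is optimal exactly on $C_{j,b}$. Rescale all payoffs into $[\frac12,1]$ by one increasing affine map.

Use two equally large, disjoint pools of auxiliary labels. In $M^+$, assign the auxiliary payoffs to the first pool and give all unused labels reward zero. Obtain $M^-$ by exchanging the pools and exchanging actions $0$ and $1$ at state $1$.

A binary action pattern is optimal for some weight in $M^+$ exactly when it is odd, and in $M^-$ exactly when it is even. Let the two populations be uniform on these patterns. Their weights are strictly positive, so the experts are Pareto-optimal.

**Step 3: no policy suits both instances.** A policy with gap zero in both could use no auxiliary label at a special state, because each such label pays zero in one instance. Selecting one action from its support at each special state would then give a pattern that is both odd and even.

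By compactness, the larger of a policy's two gaps is at least some $c_d>0$ when $p=1$. For general $p$, it is at least $c_dp$.

**Step 4: the instances are hard to distinguish.** Any $d-1$ coordinates of the pattern are uniform under both populations. So the sessions can be coupled to agree unless they visit all $d$ special states.

If $m<d$, this never happens, and we take $p=1$. If $m\ge d$, it has probability at most $(mp/d)^d$. We then take $p=(d/m)(2n)^{-1/d}$, which lies in $[m^{-1}n^{-1/d},1]$.

In both cases the datasets are within total variation $1/2$. The two probabilities of returning a gap of at least $c_dp$ therefore sum to at least $1/2$. ∎

**Part (b).** Take $S$ special states and $p=\sqrt{S/n}/(10m)$. Split the states into equal groups with thresholds $t_x=1/3$ and $t_x=2/3$. Draw independent uniform bits $\sigma_x$. At state $x$, action $\sigma_x$ pays $(1,0)$ and the other action pays $(t_x,t_x)$. The two equally likely experts play $\sigma$ and $1-\sigma$. They are optimal for $w_1=5/6$ and $w_1=1/6$.

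Call a special state *linked* if some session contains it together with a different special state. The expected number of linked states is at most $nm^2p^2=S/100$. With probability at least $0.9$, each group therefore has at least $0.4S\ge40$ unlinked states.

A session containing an unlinked state $x$ has the same likelihood for both values of $\sigma_x$. So, given the data and the learner's randomness, the bits of unlinked states remain independent and uniform.

In a group with $k$ unlinked states, the sum of $\widehat\pi(\sigma_x|x)$ over those states has mean $k/2$ and variance at most $k/4$. By Chebyshev's inequality, it lies in $[k/4,3k/4]$ except with probability $4/k\le0.1$. Overall, this holds in both groups with probability at least $0.9\cdot0.8>1/2$.

Every $w_1$ is at distance at least $1/6$ from one threshold. That group contributes at least $(p/S)(k/4)/6\ge p/60$ to $\mathrm{Reg}_w(\widehat\pi)$. Hence $\mathrm{Gap}(\widehat\pi)\ge p/60$. Averaging over $\sigma$ gives a fixed hard instance. ∎

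### B.4 Proof of Theorem 4.1

**Step 1: approximation.** All values lie in $[0,1]$, so each Bellman step adds at most $2\rho$ to the discrepancy between the true MOMDP and $M^\circ$. Optimal values and policy returns thus differ by at most $2H\rho$. Action gaps and Pareto gaps differ by at most $4H\rho$. In particular, real sessions are never in $\eta$-conflict in $M^\circ$.

Let $\mathbb P^\circ$ be the law of the data when the same population acts in $M^\circ$. Coupling the transitions shows that it is within total variation $nmH\rho$ of the true law.

**Step 2: the version space.** Put $\kappa_M=\mathbb E_{\pi\sim\Lambda_\star}\mathrm{cf}_\eta^M(\pi)$, and let $E_M$ be the event that no session is in $\eta$-conflict in $M$. Policy factors cancel in likelihood ratios, so
$$\mathbb E^\circ\frac{\ell_M}{\ell_{M^\circ}}\le1,\qquad\mathbb E^\circ\Big[\frac{\ell_M}{\ell_{M^\circ}}\mathbf 1_{E_M}\Big]\le(1-\kappa_M)^n.$$
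By Markov's inequality and a union bound, with $\mathbb P^\circ$-probability at least $1-2\delta$ we have $\ell_{M^\circ}>0$ and, for all $M$,
$$\frac{\ell_M}{\ell_{M^\circ}}\le\frac{|\mathcal M|}\delta,\qquad\frac{\ell_M}{\ell_{M^\circ}}\mathbf 1_{E_M}\le\frac{|\mathcal M|}\delta e^{-n\kappa_M}.$$
Under the true law this event has probability at least $1-2\delta-nmH\rho$. On it, the first inequality and Step 1 give $M^\circ\in\mathcal V$. The second gives $\kappa_M\le\beta/n$ for every $M\in\mathcal V$.

**Step 3: conclusion.** The true population has objective value at most $\beta/n$ in Algorithm 2, so $\widehat\Lambda$ does too. In particular, $\mathbb E_{\widehat\Lambda}\mathrm{cf}_\eta^{M^\circ}\le\beta/n$. Policies of total weight at least $1-\delta$ then have $\mathrm{cf}_\eta^{M^\circ}\le\beta/(\delta n)\le1/2$.

Apply (1) in $M^\circ$ and transfer the gap to the true MOMDP. The additive error is $4H\sqrt\eta+4H\rho\le12H^2\sqrt\rho$. ∎

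### B.5 Proof of Theorem 4.2

Put $D=d-1$. The *nerve* of a finite family of sets is the simplicial complex of its intersecting subfamilies. For convex sets in $\mathbb R^D$, the nerve has zero homology in every dimension at least $D$ [17].

**Lemma B.3.** *Consider several partitions of a finite set $U\subset\mathbb R^D$. Suppose the blocks of each partition have pairwise disjoint convex hulls. If a signed measure $\sigma$ on $U$ gives mass zero to every intersection of at most $D$ blocks, then it gives mass zero to every intersection of blocks.*

*Proof.* We use induction on the number $k>D$ of partitions involved. Fix $k$ partitions and form the nerve of the convex hulls of their blocks. Consider the $(k-1)$-chain
$$\sum_{B_1,\dots,B_k}\sigma(B_1\cap\dots\cap B_k)\,[B_1,\dots,B_k],$$
where $B_i$ ranges over partition $i$. Up to sign, each coefficient of its boundary is the mass of an intersection of $k-1$ blocks. These vanish by induction, so the chain is a cycle.

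Since $k-1\ge D$, the cycle is a boundary. But a simplex contains at most one block from each partition, so the nerve has no $k$-simplices. The chain is therefore zero. ∎

**Step 1: plans define convex partitions.** A *node* is a feasible history ending in a state. The *plan* of $w$ at a node is the law of the continuation generated by $\pi^w$.

A weight has a given plan exactly when the following holds at every node that the plan reaches. The plan's value is at least $Q^w$ of every action, and strictly exceeds $Q^w$ of every action preceding the plan's action in the fixed order. The plan's value is linear in $w$ and $Q^w$ is convex. So the weights with a given plan form a convex set.

**Step 2: interpolation.** Let $\mathcal Z$ be the finite set of laws $\mathbb P^{\pi^w}$, and let $U$ contain one representative weight for each. A *test* is the indicator that $\pi^w$ takes all the actions of a given feasible partial trajectory.

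We claim that products of at most $DH$ tests span all functions on $U$. It suffices to find, for each nonzero signed measure $\sigma$ on $U$, such a product with nonzero integral.

At step $h$, we maintain a product $\phi_h$ of at most $D(h-1)$ tests and a set $Y_h$ of step-$h$ nodes with two properties:

- If $\phi_h(w)=1$, then $\pi^w$ reaches each node of $Y_h$ with positive probability.
- The measure $\phi_h\sigma$ gives nonzero mass to some joint choice of plans on $Y_h$.

Start with $\phi_1=1$ and $Y_1=\operatorname{supp}\nu_0$. The second property holds because joint plans on $Y_1$ separate the points of $U$.

By Step 1 and Lemma B.3, some choice of plans on at most $D$ nodes of $Y_h$ already has nonzero mass. Multiply $\phi_h$ by the tests for reaching these nodes and taking the first actions of these plans. Let $Y_{h+1}$ consist of all their possible successors. A plan is specified by its first action and its plans at the successors, so both properties persist.

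At step $H$ a plan is just an action. The final product therefore has nonzero integral, which proves the claim.

Each test equals the probability of its partial trajectory divided by a fixed positive environment factor. It is thus linear in $\mathbb P^{\pi^w}$. Consequently there are polynomials $p_z$, $z\in\mathcal Z$, of degree at most $DH$ in the trajectory law, with $p_z(z')=\mathbf 1\{z=z'\}$ on $\mathcal Z$.

**Step 3: a nonnegative certificate.** Let $e_z(\pi)=\mathbb P^\pi(\tau\notin\operatorname{supp}z)$. This is the probability of deviating from the deterministic policy behind $z$, so $\mathrm{TV}(\mathbb P^\pi,z)\le e_z(\pi)$. Define
$$q(\pi)=\sum_zp_z(\mathbb P^\pi)^2e_z(\pi)+\Big(1-\sum_zp_z(\mathbb P^\pi)\Big)^2.$$
This polynomial vanishes on experts. If $\sum_zp_z\ge1/2$, then $\sum_zp_z^2\ge1/(4|\mathcal Z|)$. Otherwise $q\ge1/4$. In both cases,
$$\min_ze_z(\pi)\le4|\mathcal Z|\,q(\pi).$$

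**Step 4: the coupling.** Let $\zeta=\mathrm{TV}(\mathbb S_{\Lambda_\star},\mathbb S_\Lambda)$. Below, implicit constants depend only on $M$. A polynomial of degree at most $2DH+1$ in $\mathbb P^\pi$ is the expectation of a fixed function of $2DH+1$ rollouts. Hence
$$\mathbb E_\Lambda q=O(\zeta),\qquad|\mathbb E_\Lambda p_z-\mathbb E_{\Lambda_\star}p_z|=O(\zeta).$$

Round $\pi'\sim\Lambda$ to a law $z(\pi')$ minimizing $e_z(\pi')$. By Step 3, the expected total variation cost is $O(\zeta)$. Each $p_z$ is Lipschitz on the probability simplex and is an indicator on $\mathcal Z$. So the law of $z(\pi')$ is within $O(\zeta)$ in total variation of the experts' distribution on $\mathcal Z$. A maximal coupling of these two distributions proves the first claim.

The second claim follows from Lemma B.2, since $\mathrm{Gap}(\pi')\le\|J(\pi)-J(\pi')\|_\infty\le\mathrm{TV}(\mathbb P^\pi,\mathbb P^{\pi'})$ for every expert $\pi$. ∎

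### B.6 Theorem 2.1 fails without Assumption 1

Let $d=3$, $H=2$, $m\ge3$ and $k=m+1$. Choose affine coordinates $v\in\mathbb R^2$ in which $\Delta_3$ contains the unit disk. Take distinct unit vectors $u_1,\dots,u_k$ and $\alpha<1$ with $\langle u_i,u_j\rangle<\alpha$ for $i\ne j$.

At the start, *stop* pays $(1-\alpha)/(2k)$ and leads to a state with zero payoff. The action *go* pays zero and leads to a uniformly random state $y_j$. There, action $0$ pays zero and action $1$ pays $\langle u_j,v\rangle-\alpha$. One increasing affine map brings all payoffs into $[0,\frac12]$ without changing the optimal actions.

Let $\pi$ choose *go* and then action $0$. Stopping is strictly better for every weight, so $\mathrm{Gap}(\pi)>0$. However, any $m$ rollouts of $\pi$ miss some state $y_j$. For the weight $v=u_j$, *go* is worth $(1-\alpha)/k$ and is optimal, and action $0$ is optimal at every visited state. Hence $\mathrm{cf}_0(\pi)=0$. ∎
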